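# Identifiability of $t$-Process Nonlinear ICA by Swapping One Coordinate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear ICA can recover latent components from spatial data when the components are suitably dependent across locations. Hälvä, So, Turner and Hyvärinen showed this for Student $t$-process components observed in noise, by appealing to two general theorems on structured nonlinear ICA. We give a short, self-contained proof of their result. The usual analysis of Jacobians and eigenvalues is replaced by one operation: we exchange a coordinate between two latent points and factorize a product of two quadratics. The mixing function need only be continuous and injective. A few further lines show that the components are determined up to order, scale and shift.

## 1 INTRODUCTION

A learned representation can be interpreted only to the extent that the data determine it. In nonlinear independent component analysis (ICA), independence alone does not determine the components (Hyvärinen and Pajunen, 1999). Dependence of each component across time or space can supply the missing information (Hyvärinen and Morioka, 2017; Hälvä et al., 2021).

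For spatial data, Hälvä et al. (2024) proposed tp-NICA, whose components are Student $t$-processes. Their main theorem says that this model is identifiable up to permutation and coordinate-wise bijections. Its proof invokes two theorems of Hälvä et al. (2021). The first removes the noise. The second recovers the mixing function from second derivatives of the log-density, on a smooth manifold, under conditions of uniform dependency and non-quasi-Gaussianity. Most of the work lies inside these two theorems.

Our main contribution is a complete proof that invokes neither. The noise is removed by a one-variable version of the known argument. The demixing argument is different, and uses no derivatives, charts or eigenvalues. It rests on the fact that a conditional $t$-density is a power of an irreducible quadratic, so a product of two such densities reveals its factors.

The proof also gives somewhat more. It covers non-differentiable mixing functions, such as injective leaky-ReLU networks, and it needs no stationarity. A short corollary shows that the coordinate-wise bijections are affine.

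## 2 BACKGROUND

We collect here the facts about $t$-distributions and entire functions that the proof uses.

### 2.1 Conditional Densities of $t$-Processes

The values of a $t$-process at two distinct locations have a joint density proportional to
$$
\big(\nu+(s-\mu)^{\mathsf T}K^{-1}(s-\mu)\big)^{-(\nu+2)/2},\qquad s\in\mathbb R^2 .
$$
Here $0<\nu<\infty$, the vector $\mu$ comes from the mean function, and the positive definite matrix $K$ comes from the kernel. We allow $K_{12}=0$. Completing the square gives the density of the first value, given that the second equals $b$:
$$
p(a\mid b)=C_\nu\,\gamma(b)^{(\nu+1)/2}\,q_b(a)^{-(\nu+2)/2},\qquad q_b(a)=(a-m(b))^2+\gamma(b), \tag{1}
$$
where
$$
m(b)=\mu_1+\frac{K_{12}}{K_{22}}(b-\mu_2),\qquad 
\gamma(b)=\frac{\det K}{K_{22}}\Big(\nu+\frac{(b-\mu_2)^2}{K_{22}}\Big)>0 .
$$
Three properties follow at once (see Appendix A).

**Proposition 1** (Conditional $t$-densities).

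- **(T1)** *The supremum $\sup_a p(a\mid b)$ is bounded in $b$ and tends to $0$ as $|b|\to\infty$.*
- **(T2)** *If $p(\cdot\mid y)\,p(\cdot\mid y')$ is proportional to $p(\cdot\mid b)\,p(\cdot\mid b')$, then $p(\cdot\mid y)$ equals $p(\cdot\mid b)$ or $p(\cdot\mid b')$.*
- **(T3)** *If $p(\cdot\mid b)\neq p(\cdot\mid b')$, then their quotient takes each value at most twice.*

### 2.2 Entire Functions

We use a standard consequence of Hadamard's factorization theorem (Stein and Shakarchi, 2003, Chapter 5, Theorem 5.1). Let $F$ and $G$ be nonzero entire functions on $\mathbb C$, both bounded in modulus by $A\exp(B|w|^\rho)$ with $\rho<3$. If they have the same zeros, counted with multiplicity, then $G=e^PF$ for a polynomial $P$ of degree at most two.

## 3 MODEL DEFINITION

Let $\mathbb L$ be any set of locations. A *tp-NICA model* generates observations by
$$
x_l=z_l+\varepsilon_l,\qquad z_l=f(s_l),\qquad s_l=(s_l^{(1)},\dots,s_l^{(N)}),\qquad l\in\mathbb L .
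$$
The components $s^{(1)},\dots,s^{(N)}$ are independent $t$-processes. Their means, kernels and degrees of freedom are arbitrary and may coincide. The noise vectors $\varepsilon_l$ are i.i.d., independent of the components, and may have any law on $\mathbb R^M$.

The mixing function $f:\mathbb R^N\to\mathbb R^M$ is injective and continuous. Hälvä et al. (2024) leave the regularity of $f$ implicit. The demixing theorem they apply requires $f$ to be a $C^2$ diffeomorphism onto a manifold, which is stronger than our assumption. Injectivity alone is not sufficient (Appendix B).

Fix two distinct locations, labelled $1$ and $2$. The hypotheses of the theorem are those of Hälvä et al. (2021):

- **(A1)** There are $A$, $B$ and $\rho<3$ such that $\mathbb E\exp\langle\lambda,z_1\rangle\le A\exp(B\|\lambda\|^\rho)$ for all $\lambda\in\mathbb R^M$.
- **(A2)** There is no $\eta\in\mathbb C^M$ for which $\mathbb E[\exp\langle\eta,z_2\rangle\mid z_1]=0$ almost surely.
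- **(A3)** There is no $\eta\in\mathbb R^M$ for which $\langle\eta,z_1\rangle$ is distributed as a sum of two independent variables, one of them a non-degenerate Gaussian.

## 4 IDENTIFIABILITY

We compare two models and mark the objects of the second with a tilde. They may differ in their mixing functions, process parameters, noise laws and numbers of components.

**Theorem 1** (Identifiability of tp-NICA; Hälvä et al., 2024, Theorem 1). *Suppose that two tp-NICA models satisfy (A1)–(A3) and give the same law to $(x_1,x_2)$. Put $\delta=\mathbb E\tilde z_1-\mathbb Ez_1$. Then $\tilde N=N$, and $\tilde f$ and $f+\delta$ have the same range. There are a permutation $\sigma$ and continuous bijections $g_1,\dots,g_N$ of $\mathbb R$ such that*
$$
\big[\tilde f^{-1}(z+\delta)\big]_{\sigma(i)}=g_i\big([f^{-1}(z)]_i\big)\qquad\text{for all } z\in f(\mathbb R^N)\text{ and all } i .
$$
*If the two noise laws are equal, or both have mean zero, then $\delta=0$.*

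With $\delta=0$ this is the conclusion $f^{-1}\sim\tilde f^{-1}$ of Hälvä et al. (2024). When the noise is unrestricted the shift cannot be avoided, because a constant can be moved between $f$ and the noise. The same shift appears in Theorem 1 of Hälvä et al. (2021).

The proof (Appendix A) has three steps. Step 1 removes the noise. Step 2 shows that, once the shift is absorbed into $f$, the map $h=\tilde f^{-1}\circ f$ preserves the ratio $r(a,b)$ of the joint density of $(s_1,s_2)$ to the product of its marginals.

Step 3 contains the main idea. If $b$ and $b'$ differ in just one coordinate, (T2) shows that $r(\cdot,b)\,r(\cdot,b')$ has only one factorization of this form, up to order. Exchanging a coordinate between $h(b)$ and $h(b')$ leaves the product unchanged. So an exchange that alters the factors must interchange them. This ties one coordinate of the second model to one coordinate of the first.

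The role of non-Gaussianity is visible in (T2). For a Gaussian process, $p(\cdot\mid b)\,p(\cdot\mid b')$ is determined up to a constant by $b+b'$, so it does not reveal its factors.

The heavy tails also fix the form of the $g_i$.

**Corollary 1** (Affine identifiability). *In Theorem 1, every $g_i$ is affine.*

Thus the components of tp-NICA have the same indeterminacies as those of linear ICA.

## 5 RELATED WORK

The closest demixing results are those of Hyvärinen and Morioka (2017), Hälvä et al. (2021) and Schell and Oberhauser (2023). In that approach, one differentiates the log-density at two locations to obtain a matrix identity for the Jacobian of $h$. Non-degeneracy conditions then provide points at which certain eigenvalues are distinct. At these points the Jacobian has one nonzero entry in each row and column, and this property must finally be extended to the whole domain. Step 3 replaces all of this with an identity that holds globally from the start.

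Several of our ingredients are borrowed. The idea of Step 1, matching the zeros of characteristic functions and applying Hadamard's theorem, is due to Gassiat et al. (2020, 2022). Hälvä et al. (2021) extended it to (A1)–(A3). We only arrange it along one line at a time. The ratio $r$ is the quantity learned by the permutation-contrastive method of Hyvärinen and Morioka (2017). Dividing conditional densities at two values of the conditioning variable is also a familiar device (Khemakhem et al., 2020). Pairs of latent points that share coordinates serve as supervision in Locatello et al. (2020), whereas our pair is merely chosen within the proof. We have not seen the exchange argument of Step 3 used for this problem.

Non-smooth maps have been treated in other models. Kivva et al. (2022) and Wu (2026) study piecewise affine mixing with Gaussian mixture priors. Sahani (2026) allows continuous recognition maps in exponential-family models with at least three views. That proof also starts from a density ratio, and then establishes smoothness in order to differentiate.

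**Limitations.** Our argument is short because it uses (T1)–(T3). It does not recover the theorems of Hälvä et al. (2021) for general sources. The separate theorem of Hälvä et al. (2024) on Gaussian process components is not treated here.

## 6 CONCLUSION

Once the noise is removed, the identifiability of tp-NICA comes down to unique factorization of polynomials and the connectedness of a hyperplane. Two locations and a continuous injective mixing function suffice, and the components are determined up to order, scale and shift.

## A Appendix: Proofs of Theorems

### Proof of Proposition 1

By (1), $\sup_a p(a\mid b)=C_\nu\gamma(b)^{-1/2}$, which gives (T1). Each $q_b$ is monic and irreducible over $\mathbb R$, and it determines $p(\cdot\mid b)$. The hypothesis of (T2) gives $q_yq_{y'}=q_bq_{b'}$, so $q_y\in\{q_b,q_{b'}\}$ by unique factorization. In (T3), a nonempty level set of the quotient consists of roots of $q_b-\lambda q_{b'}$ for some constant $\lambda$. This polynomial has degree at most two, and it is nonzero because $q_b$ and $q_{b'}$ are distinct and monic. ∎

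### Proof of Theorem 1

**Step 1: Removing the noise.** We show that $(\tilde z_1,\tilde z_2)$ has the law of $(z_1+\delta,z_2+\delta)$. Let
$$
\Phi(u,v)=\mathbb E\exp\big(\mathrm i\langle u,z_1\rangle+\mathrm i\langle v,z_2\rangle\big).
$$
The densities of $s_1$ and $s_2$ are products of univariate $t$-densities with matching degrees of freedom, so their ratio is bounded. Hence (A1) also holds for $z_2$, and $\Phi$ is entire by the Cauchy–Schwarz inequality. The same is true in the second model.

The characteristic functions $\psi,\tilde\psi$ of the two noises have no zeros in some open ball $U\subset\mathbb R^M$ centred at $0$. Put $R=\psi/\tilde\psi$ on $U$. Equality of the observed laws gives
$$
\tilde\Phi(u,v)=R(u)R(v)\,\Phi(u,v),\qquad u,v\in U. \tag{2}
$$

Fix a unit vector $\theta\in\mathbb R^M$, and define a meromorphic function on $\mathbb C$ by $\varphi(w)=\tilde\Phi(0,w\theta)/\Phi(0,w\theta)$. By (2), $\varphi(w)=R(w\theta)$ whenever $w\theta\in U$. For each $u\in U$, the identity theorem in $w$ therefore gives
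$$
\tilde\Phi(u,w\theta)=R(u)\,\varphi(w)\,\Phi(u,w\theta)\qquad\text{on }\mathbb C .
$$
Suppose that $\varphi$ has a pole at $w_0$. The left side is entire, so $\Phi(u,w_0\theta)=0$ for all $u\in U$, and by analyticity for all $u\in\mathbb R^M$. Uniqueness of Fourier transforms then gives $\mathbb E[\exp(\mathrm iw_0\langle\theta,z_2\rangle)\mid z_1]=0$, contrary to (A2). So $\varphi$ has no poles. By symmetry between the models, it has no zeros.

By (A1) and Section 2.2, $\varphi=e^P$ with $\deg P\le2$. Since $\varphi(0)=1$ and $\varphi(-w)=\overline{\varphi(w)}$ for real $w$, we have $\varphi(w)=\exp(\mathrm i\alpha w-\beta w^2)$ with $\alpha,\beta$ real. Taking $v=0$ in (2) and continuing analytically,
$$
\tilde\Phi(w\theta,0)=\exp(\mathrm i\alpha w-\beta w^2)\,\Phi(w\theta,0),\qquad w\in\mathbb R .
$$
If $\beta>0$, then $\langle\theta,\tilde z_1\rangle$ violates (A3). If $\beta<0$, then $\langle\theta,z_1\rangle$ does. Hence $\beta=0$, and comparing means gives $\alpha=\langle\theta,\delta\rangle$.

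As $\theta$ was arbitrary, $R(u)=\exp(\mathrm i\langle u,\delta\rangle)$ on $U$. With this $R$, both sides of (2) are entire, so they agree everywhere. This proves the claim. If the noise laws are equal, then $R=1$ and $\delta=0$. If both are centred, then $\mathbb Ez_1=\mathbb Ex_1=\mathbb E\tilde z_1$ and again $\delta=0$.

From now on we replace $f$ by $f+\delta$, so that $(z_1,z_2)$ and $(\tilde z_1,\tilde z_2)$ have the same law. Assumptions (A1)–(A3) are not used again.

**Step 2: The density ratio is preserved.** Write $p_i(\cdot)$ for the density of $s_1^{(i)}$, and $p_i(\cdot\mid\cdot)$ for its conditional density (1). The law of $(s_1,s_2)$ has the positive continuous density
$$
r(a,b)=\prod_{i=1}^N\frac{p_i(a_i\mid b_i)}{p_i(a_i)} \tag{3}
$$
with respect to the product of its two marginals. We show that $h=\tilde f^{-1}\circ f$ is a homeomorphism $\mathbb R^N\to\mathbb R^{\tilde N}$ and that
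$$
r(a,b)=\tilde r\big(h(a),h(b)\big)\qquad\text{for all }a,b\in\mathbb R^N. \tag{4}
$$

The maps $f$ and $\tilde f$ send closed sets to $\sigma$-compact sets, so their ranges and inverses are Borel. Since $f(s_1)$ lies almost surely in the range of $\tilde f$, the map $h$ is defined Lebesgue-almost everywhere. Both $r(f^{-1}(z),f^{-1}(z'))$ and $\tilde r(\tilde f^{-1}(z),\tilde f^{-1}(z'))$ are densities of the law of $(z_1,z_2)$ with respect to the product of its marginals. Hence (4) holds almost everywhere.

By Fubini's theorem, fix $a$ such that (4) holds for almost every $b$. On any open ball $V\subset\mathbb R^N$ we have $r(a,\cdot)\ge\tau$ for some $\tau>0$. The set
$$
S=\{c:\tilde r(h(a),c)\ge\tau\}
$$
is compact by (T1), and it contains $h(b)$ for almost every $b\in V$. So $f(b)$ lies in the compact set $\tilde f(S)$ for a dense set of $b\in V$, hence for all $b\in V$. A continuous injection of a compact set has a continuous inverse, so $h$ is defined and continuous on $V$, and thus on $\mathbb R^N$. By symmetry, $f^{-1}\circ\tilde f$ is defined and continuous on $\mathbb R^{\tilde N}$. Therefore $h$ is a homeomorphism, and (4) holds everywhere by continuity.

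**Step 3: Swapping one coordinate.** Write $r_b=r(\cdot,b)$, so that (4) reads $r_b=\tilde r_{h(b)}\circ h$.

Fix $i$. By (T1), we can choose $b,b'$ that differ only in coordinate $i$ and satisfy $r_b\neq r_{b'}$. For any $y,y'\in\mathbb R^N$,
$$
r_y\,r_{y'}=r_b\,r_{b'}\quad\Longrightarrow\quad r_y\in\{r_b,\,r_{b'}\}. \tag{5}
$$
Indeed, varying only the $k$th argument and applying (T2) shows that $p_k(\cdot\mid y_k)$ is $p_k(\cdot\mid b_k)$ or $p_k(\cdot\mid b'_k)$. These two options coincide unless $k=i$.

Put $c=h(b)$ and $c'=h(b')$. Since $\tilde r_c\ne\tilde r_{c'}$, there is a $j$ with $\tilde p_j(\cdot\mid c_j)\neq\tilde p_j(\cdot\mid c'_j)$. Exchange the $j$th coordinates of $c$ and $c'$: let $d$ be $c$ with $c_j$ replaced by $c'_j$, and let $d'$ be $c'$ with $c'_j$ replaced by $c_j$. The product form (3) gives
$$
\tilde r_d\,\tilde r_{d'}=\tilde r_c\,\tilde r_{c'},\qquad \tilde r_d\neq\tilde r_c .
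$$
Compose with the bijection $h$, and put $y=h^{-1}(d)$ and $y'=h^{-1}(d')$. We get $r_yr_{y'}=r_br_{b'}$ and $r_y\ne r_b$, so (5) forces $r_y=r_{b'}$. Consequently, for every $a\in\mathbb R^N$,
$$
\frac{p_i(a_i\mid b'_i)}{p_i(a_i\mid b_i)}
=\frac{r_{b'}(a)}{r_b(a)}
=\frac{\tilde r_d(h(a))}{\tilde r_c(h(a))}
=\frac{\tilde p_j(h_j(a)\mid c'_j)}{\tilde p_j(h_j(a)\mid c_j)} .
$$
The left side depends only on $a_i$. By (T3), $h_j$ therefore takes at most two values on each hyperplane $\{a_i=\text{const}\}$. It is continuous and the hyperplane is connected, so it takes only one. Thus $h_j(a)=g_i(a_i)$ for a continuous function $g_i$. Set $\sigma(i)=j$.

If $\sigma(i)=\sigma(i')=j$ with $i\ne i'$, then $h_j$ is a function of $a_i$ alone and also of $a_{i'}$ alone. It is then constant, which is impossible because $h$ is onto. So $\sigma$ is injective and $N\le\tilde N$. By symmetry $N=\tilde N$, and $\sigma$ is a permutation. Finally, each $g_i$ is a bijection because $h$ is. ∎

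### Proof of Corollary 1

Write $g=g_i$, $p=p_i$ and $\tilde p=\tilde p_{\sigma(i)}$. By the proof above, $(g(s_1^{(i)}),g(s_2^{(i)}))$ has the law of $(\tilde s_1^{(\sigma(i))},\tilde s_2^{(\sigma(i))})$. Hence, for each bounded interval $I$,
$$
\int_I p(a\mid b)\,\mathrm da=\int_{g(I)}\tilde p(a\mid g(b))\,\mathrm da \tag{6}
$$
for almost every $b$, and by continuity for every $b$.

Let $|b|\to\infty$. For bounded $a$, we have $q_b(a)-q_b(0)=a^2-2am(b)=O(|b|)$, while $q_b(0)\ge\gamma(b)$ grows quadratically. Thus $p(a\mid b)/p(0\mid b)\to1$ uniformly on bounded sets. The same holds for $\tilde p(\cdot\mid g(b))$, because $|g(b)|\to\infty$. Dividing (6) by the same identity for $[0,1]$ and passing to the limit gives
$$
|I|=\frac{|g(I)|}{|g([0,1])|}.
$$
So the monotone function $g$ multiplies all lengths by one constant, and is affine. ∎

## B Appendix: Injectivity Alone Is Not Sufficient

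Take $N=M=2$ and $f(a)=(\tanh a_1,\tanh a_2)$. Let both components have $\nu$ degrees of freedom, mean zero and identity kernel matrices. Assumptions (A1) and (A3) hold because $z_1$ is bounded. The conditional expectation in (A2) is the product over $i=1,2$ of
$$
C_\nu\,\gamma^{(\nu+1)/2}\int e^{\eta_i\tanh b}\,(b^2+\gamma)^{-(\nu+2)/2}\,\mathrm db,\qquad\text{evaluated at }\gamma=\nu+(s_1^{(i)})^2 .
$$
This expression is analytic in $\gamma>0$ and tends to $1$ as $\gamma\to0$. It thus has at most countably many zeros, and (A2) holds.

Now let $k(a)=(a_1,a_2)$ for $a_1\ge0$, and $k(a)=(a_1,-a_2)$ for $a_1<0$. The second component is independent of the first, and its law is unchanged by sign flips at any set of locations. So applying the bijection $k$ at every location preserves the latent law. The injective maps $f$ and $f\circ k$ therefore generate the same data, although $k$ is not coordinate-wise, even up to a permutation and a null set.
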